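# Robinson's implicit function theorem from a single error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Dontchev and Rockafellar extended Robinson's implicit function theorem to generalized equations $f(p,x)+F(x)\ni 0$ in Banach spaces, with no differentiability. They assume that $f(\cdot,\bar x)$ is continuous at the reference parameter, that $(h+F)^{-1}$ has a single-valued Lipschitz localization $\sigma$ for an auxiliary function $h$, and that the Lipschitz modulus of $\sigma$ times the partial Lipschitz modulus of $f-h$ in $x$ is less than one. We give a short proof under the same assumptions and with the same constant, using no auxiliary lemma and quoting no fixed point theorem. The substitution $x=\sigma(y)$ turns the inclusion into an equation, and one inequality for that equation gives existence, uniqueness and an error bound. Continuity and stability of the solution are special cases of the bound. So is its first-order approximation, when $f$ is calm in $p$ and has suitable first-order approximations.

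**Keywords** Implicit function theorems · Generalized equations · Strong regularity · Error bounds · First-order approximations

**Mathematics Subject Classification (2000)** 49J53 · 47J07 · 90C31

## 1 Introduction

Robinson's paper [9] showed that the implicit function theorem survives the passage from equations to variational inequalities. The natural setting for his result is the *generalized equation*

$$f(p,x)+F(x)\ni 0, \tag{1}$$

in which $P,X,Y$ are Banach spaces, $f:P\times X\to Y$ is a function, and $F:X\rightrightarrows Y$ is any set-valued mapping. One wants to describe the *solution mapping*

$$S(p)=\{x\mid f(p,x)+F(x)\ni0\} \tag{2}$$

near a point $(\bar p,\bar x)$ of its graph. Functions need only be defined near the reference points. We write $\mathbb B_a(x)$ for the closed ball of radius $a$ about $x$.

**Localizations.** A function $s$ is a *single-valued localization* of $S$ at $\bar p$ for $\bar x$ if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ with $S(p)\cap V=\{s(p)\}$ for every $p\in U$. It is a *Lipschitz localization* if it is also Lipschitz continuous near $\bar p$.

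**Calmness and Lipschitz moduli.** The modulus $\operatorname{lip}(s;\bar p)$ is the infimum of the constants $c$ such that $\|s(p')-s(p)\|\le c\|p'-p\|$ for all $p,p'$ in some neighborhood of $\bar p$. The modulus $\operatorname{clm}(s;\bar p)$ is defined in the same way with $p'=\bar p$. When the latter is finite, $s$ is *calm* at $\bar p$.

In these terms Robinson proved the following.

**Theorem 1.1** (Robinson [9]). *Let $Y=X^*$, let $F$ be the normal cone mapping of a nonempty closed convex set, and let $\bar x\in S(\bar p)$. Suppose that $f$ and $D_xf$ are continuous near $(\bar p,\bar x)$. Suppose also that the inverse of*

$$x\mapsto f(\bar p,\bar x)+D_xf(\bar p,\bar x)(x-\bar x)+F(x)$$

*has a Lipschitz localization at $0$ for $\bar x$ with constant $\ell$. Then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$, continuous at $\bar p$, and for each $\kappa>\ell$*

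$$\|s(p')-s(p)\|\le\kappa\|f(p',s(p))-f(p,s(p))\|\quad\text{for all }p,p'\text{ near }\bar p.$$

Robinson later replaced derivatives by first-order approximations in the case of equations [10], and Dontchev [2] did so for (1). Dontchev and Rockafellar [3, Theorem 2.1] then allowed the linearization to be replaced by any function $h$ for which $f-h$ has a small enough Lipschitz modulus in $x$. Their theorem is the subject of this note.

The proof in [3] passes through a parametric fixed point lemma. The lemma applies the contraction principle in $X$ and then compares fixed points for different parameters. A further chain of estimates gives the approximation theorem [3, Theorem 3.1]. The book [4, Theorems 2B.5 and 5F.4] also rests on the contraction principle. Ioffe [5, Theorem 8.11] takes another route, deducing the basic statement from Milyutin's perturbation theorem.

We work in $Y$ instead. The hypothesis supplies a parametrization of a piece of the graph of $F$. Along it, (1) becomes an equation $R_p(y)=0$ in which $R_p$ shrinks distances by at most a fixed factor. This one property controls the solution, and the estimates of [3] follow by evaluating $R_p$ at suitable points.

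The ingredients have precedents. Parametrizing a graph to turn an inclusion into an equation goes back to Minty [7] and underlies Robinson's normal map [11], of which $R_p$ is an analogue. Our existence step is the argument by approximate solutions that Boyd and Wong [1], Joseph and Kwack [6] and Palais [8] used, in various forms, to prove the contraction principle. Error bounds by residuals are standard in the theory of metric regularity [4, 5]. What we contribute is the short route to the theorems of [3] obtained by combining these ideas.

Section 2 proves the extended implicit function theorem. Section 3 derives the approximation theorem from the same error bound.

## 2 The extended theorem: a direct proof

We need moduli in one variable that are uniform in the other.

**Partial moduli.** For $g:P\times X\to Y$, the modulus $\widehat{\operatorname{lip}}_x(g;(\bar p,\bar x))$ is the infimum of the constants $c$ such that

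$$\|g(p,x')-g(p,x)\|\le c\|x'-x\|\quad\text{for all }x,x'\text{ near }\bar x\text{ and }p\text{ near }\bar p.$$

Fixing $x'=\bar x$ defines $\widehat{\operatorname{clm}}_x(g;(\bar p,\bar x))$. Exchanging the roles of the variables defines $\widehat{\operatorname{lip}}_p(g;(\bar p,\bar x))$.

The next statement is [3, Theorem 2.1], with the error bound (4) added to its conclusions.

**Theorem 2.1** (Dontchev–Rockafellar theorem, with an error bound). *Let $\bar x\in S(\bar p)$ for the mapping $S$ in (2), and suppose the following.*

(a) *$f(\cdot,\bar x)$ is continuous at $\bar p$, and $h:X\to Y$ satisfies $h(\bar x)=f(\bar p,\bar x)$ and $\nu_0:=\widehat{\operatorname{lip}}_x(f-h;(\bar p,\bar x))<\infty$.*

(b) *The inverse of $G=h+F$ has a Lipschitz localization $\sigma$ at $0$ for $\bar x$, and $\lambda_0:=\operatorname{lip}(\sigma;0)$ satisfies $\lambda_0\nu_0<1$.*

*Then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$ that is continuous at $\bar p$. For every*

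$$\kappa>\frac{\lambda_0}{1-\lambda_0\nu_0} \tag{3}$$

*there are neighborhoods $U$ of $\bar p$ and $W$ of $0$ such that, for all $p,p'\in U$ and $y\in W$,*

$$\|s(p)-\sigma(y)\|\le\kappa\,\|y-h(\sigma(y))+f(p,\sigma(y))\|, \tag{4}$$

$$\|s(p')-s(p)\|\le\kappa\,\|f(p',s(p))-f(p,s(p))\|. \tag{5}$$

The threshold in (3) is the number $(\lambda_0^{-1}-\nu_0)^{-1}$ of [3], written so as to include $\lambda_0=0$. Theorem 1.1 is the case where $h$ is the linearization of $f(\bar p,\cdot)$ at $\bar x$, since the mean value theorem then gives $\nu_0=0$.

The vector on the right of (4) belongs to $f(p,x)+F(x)$ for $x=\sigma(y)$. It is therefore a residual of (1), and the proof consists in driving it to zero.

*Proof.* Given $\kappa$, choose $\lambda>\lambda_0$ and $\nu>\nu_0$ with $\theta:=\lambda\nu<1$ and $\lambda/(1-\theta)\le\kappa$. Put $e(p,x)=h(x)-f(p,x)$, so that $x\in S(p)$ means $e(p,x)\in G(x)$. Note that $\sigma(0)=\bar x$ and that $e(p,\bar x)\to e(\bar p,\bar x)=0$ as $p\to\bar p$.

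*Reduction to an equation.* Let $W=\mathbb B_b(0)$ and $V=\mathbb B_{\lambda b}(\bar x)$. Taking first $b>0$ and then a neighborhood $U$ of $\bar p$ small enough, we have:

- $\sigma$ is $\lambda$-Lipschitz on $W$, hence maps $W$ into $V$, and $G^{-1}(y)\cap V=\{\sigma(y)\}$ for $y\in W$;
- for $p\in U$, the function $e(p,\cdot)$ is $\nu$-Lipschitz on $V$ and $\|e(p,\bar x)\|\le(1-\theta)b$, hence $e(p,\cdot)$ maps $V$ into $W$.

Fix $p\in U$. A point $x\in V$ thus lies in $S(p)$ exactly when $x=\sigma(y)$ for $y=e(p,x)$. In other words, $S(p)\cap V$ is the image under $\sigma$ of the set of zeros of

$$R_p(y)=y-e(p,\sigma(y)),\qquad y\in W.$$

Since $e(p,\sigma(\cdot))$ is $\theta$-Lipschitz, the triangle inequality gives

$$(1-\theta)\|y-y'\|\le\|R_p(y)-R_p(y')\|\quad\text{for all }y,y'\in W. \tag{6}$$

*Solving the equation.* For any $y\in W$, the point $z=e(p,\sigma(y))$ lies in $W$ and satisfies

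$$\|R_p(z)\|=\|e(p,\sigma(y))-e(p,\sigma(z))\|\le\theta\|y-z\|=\theta\|R_p(y)\|.$$

Hence $\inf_W\|R_p\|=0$. By (6) a minimizing sequence is Cauchy. Its limit $y_p\in W$ is a zero of the continuous function $R_p$, and by (6) it is the only zero. So $S(p)\cap V=\{s(p)\}$ with $s(p)=\sigma(y_p)$.

*Estimates.* Taking $y'=y_p$ in (6) gives

$$\|s(p)-\sigma(y)\|\le\lambda\|y_p-y\|\le\kappa\|R_p(y)\|,$$

which is (4). At $y=0$ it reads $\|s(p)-\bar x\|\le\kappa\|e(p,\bar x)\|$, so $s$ is continuous at $\bar p$. At the parameter $p'$ and the point $y=y_p=e(p,s(p))$ it is (5).

Finally, the functions $s$ obtained from two values of $\kappa$ are localizations of $S$ that are continuous at $\bar p$, so they agree near $\bar p$. One $s$ therefore serves for all $\kappa$. □

Compared with [3], the fixed point lemma and the appeal to Banach's theorem are gone, and both balls are determined by the single radius $b$. There is also no separate argument comparing solutions at two parameters, because (6) concerns one parameter at a time and already contains (5).

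The existence step is still a contraction argument, proved in place, and something of that strength is unavoidable. It was observed in [3] that the lemma used there is equivalent to Banach's theorem. A rescaling shows that Theorem 2.1 itself yields a fixed point for any contraction $\Phi:X\to X$. Take $P=\mathbb R$, $Y=X$, $F\equiv0$, $h(x)=x$, $(\bar p,\bar x)=(0,0)$, and

$$f(p,x)=x-p\,\Phi(x/p)\quad(p\ne0),\qquad f(0,x)=x.$$

Here $f(p,0)=-p\,\Phi(0)$ is continuous, $\lambda_0\le1$ and $\nu_0<1$. The theorem applies, and $s(p)/p$ is a fixed point of $\Phi$ for small $p\neq0$.

## 3 Approximation of the solution mapping

One more substitution in (4) describes $s$ to first order. We use Robinson's notion of approximation [10].

**First-order approximations.** A function $\eta$ is a *first-order approximation* of $s$ at $\bar p$ if $\eta(\bar p)=s(\bar p)$ and $\operatorname{clm}(s-\eta;\bar p)=0$. The approximation is *strict* if also $\operatorname{lip}(s-\eta;\bar p)=0$.

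The following theorem contains [3, Theorem 3.1]. There $\nu_0=0$ is assumed throughout, while part (i) below needs only the weaker condition on the partial calmness modulus.

**Theorem 3.1** (first-order approximation of solutions). *In addition to the hypotheses of Theorem 2.1, suppose that $\widehat{\operatorname{clm}}_x(f-h;(\bar p,\bar x))=0$, and that $f(\cdot,\bar x)$ is calm at $\bar p$ and has a first-order approximation $r$ there.*

(i) *The function $\eta(p)=\sigma(r(\bar p)-r(p))$ is defined near $\bar p$ and is a first-order approximation of $s$ at $\bar p$.*

(ii) *Suppose further that $\nu_0=0$, that $\sigma(y)=\bar x+Ay$ for a bounded linear mapping $A:Y\to X$, and that*

$$\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))<\infty,\qquad\widehat{\operatorname{lip}}_p(f-r;(\bar p,\bar x))=0.$$

*Then $\eta(p)=\bar x+Ar(\bar p)-Ar(p)$ is a strict first-order approximation of $s$ at $\bar p$.*

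*Proof.* Consider the remainder

$$w(p,x)=h(x)+r(p)-r(\bar p)-f(p,x).$$

Since $h(\bar x)=r(\bar p)$, we have $w(p,\bar x)=r(p)-f(p,\bar x)=o(\|p-\bar p\|)$.

(i) The function $r$ is calm at $\bar p$ because $f(\cdot,\bar x)$ is. Hence $y=r(\bar p)-r(p)$ lies in $W$ for $p$ near $\bar p$, and $\|\eta(p)-\bar x\|=O(\|p-\bar p\|)$. For this $y$, the bound (4) and the assumption on $f-h$ give

$$\|s(p)-\eta(p)\|\le\kappa\|w(p,\eta(p))\|\le\kappa\|w(p,\bar x)\|+o(\|\eta(p)-\bar x\|)=o(\|p-\bar p\|).$$

Also $\eta(\bar p)=\bar x=s(\bar p)$.

(ii) From $s(p)=\sigma(e(p,s(p)))$ we obtain the identity

$$s(p)-\eta(p)=A\,w(p,s(p)).$$

By (5), the continuity of $s$ at $\bar p$ and the finiteness of $\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))$, the function $s$ is Lipschitz near $\bar p$, with constant $L$, say. Both partial Lipschitz moduli of $w$ vanish at $(\bar p,\bar x)$. For each $\varepsilon>0$, therefore, $p\mapsto A\,w(p,s(p))$ is Lipschitz near $\bar p$ with constant $\varepsilon\|A\|(1+L)$. Thus $\operatorname{lip}(s-\eta;\bar p)=0$. □

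As in [3], the classical theorem follows. Recall that a function is strictly differentiable at a point when it has a continuous affine strict first-order approximation there.

**Corollary 3.2** (equations under strict differentiability). *Let $F\equiv0$ and $f(\bar p,\bar x)=0$. Suppose that $f$ is strictly differentiable at $(\bar p,\bar x)$ and that $D_xf(\bar p,\bar x)$ has a bounded inverse. Then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$ that is strictly differentiable at $\bar p$, with*

$$Ds(\bar p)=-D_xf(\bar p,\bar x)^{-1}D_pf(\bar p,\bar x).$$

*Proof.* Let $h$ and $r$ be the linearizations of $f(\bar p,\cdot)$ at $\bar x$ and of $f(\cdot,\bar x)$ at $\bar p$. Strict differentiability gives all the required conditions on the moduli, and $\sigma(y)=\bar x+D_xf(\bar p,\bar x)^{-1}y$. Apply Theorem 3.1(ii). □
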